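\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{A sharp threshold for the benefit of service time variability in preemptive LCFS queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the maximum queue length during a busy period of a stable $M^X/G/1$ queue under preemptive LCFS. With probability $\beta$ a preempted customer starts again with a new service time. Otherwise it keeps its service time and loses an amount of work that is a random subadditive function of the service it has attained. Let $\gamma$ be $1-\beta$ times the mean fraction of work lost when the attained service is close to zero. We show that more variable service times (in the convex sense) always give a stochastically smaller maximum if and only if $\gamma\le\beta$. The Laplace-transform order is sufficient if and only if $\gamma=0$. For preempt-repeat service the threshold is $\beta=1/2$. In particular, the comparison stated by Koole, Nuyens, and Righter for preempt-repeat without resampling is incorrect: with bounded batches, it fails for every two stable queues with different, convexly ordered service-time distributions.
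\end{abstract}

\noindent\textbf{AMS Subject Classification}: Primary 60K25, Secondary 60E15, 90B22.

\medskip
\noindent\textbf{Keywords}: maximum queue length, preemptive LCFS, loss of work, resampling, convex order, Eulerian polynomials

\section{Introduction}

A buffer with room for $b$ customers overflows during a busy period exactly when the maximum queue length $M$ of the corresponding infinite-buffer system exceeds $b$. It is therefore useful to know when a change in the service-time distribution reduces $P(M>b)$ for every $b$. Let $M$ and $M'$ be the maxima in two stable $M^X/G/1$ queues that differ only in their generic service times, $S$ and $S'$. Koole, Nuyens, and Righter (2005) proved that $S'\ge_{cx}S$ implies $M'\le_{st}M$ under two preemptive LCFS (last-come first-served) disciplines: preempt-resume, and preempt-repeat with a new service time for every attempt. In both cases the weaker hypothesis $S'\le_{LT}S$ is enough. They also stated the conclusion for preempt-repeat without resampling, under the hypothesis $S'\le_{icv}S$.

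We determine how far these comparisons extend within a class of disciplines that contains all three, as well as their mixtures, proportional loss of work, and periodic checkpointing. At a preemption, the service time is resampled with probability $\beta$. Otherwise a customer with attained service $x$ loses $L(x)$ of it, where $L$ is a random subadditive function. We call
\[
\gamma=(1-\beta)\lim_{x\downarrow0}\frac{EL(x)}{x}
\]
the \emph{loss coefficient}. Our results are as follows. All queues are assumed to be stable, and the orders are defined in Section 2.

\begin{description}
\item[(i)] If $\gamma\le\beta$, then $S'\le_{icv}S$ implies $M'\le_{st}M$. If $\gamma>\beta$, then for every arrival rate and every bounded batch size there are $S'\ge_{cx}S$ such that $P(M'>b)/P(M>b)$ grows exponentially in $b$.

\item[(ii)] The hypothesis $S'\le_{icv}S$ in (i) can be weakened to $S'\le_{LT}S$ if and only if $\gamma=0$. For mixtures of the three classical disciplines, it can be weakened to stochastic dominance of degree $k\ge2$ if and only if $\gamma\le r_k\beta$. Here $-r_k$ is the largest zero of the $k$th Eulerian polynomial.

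\item[(iii)] Under preempt-repeat without resampling, with bounded batches, $P(M'>b)/P(M>b)$ grows exponentially for \emph{every} pair $S'\ge_{cx}S$ with different distributions. For such pairs and single arrivals, the sets $\{b\ge1:P(M'>b)\le P(M>b)\}$ that occur are exactly the finite sets containing 1.

\item[(iv)] Under preempt-repeat with single arrivals and resampling probability $\beta<1/2$, the smallest $b$ at which some pair $S'\ge_{cx}S$ has $P(M'>b)>P(M>b)$ is asymptotic to $1/(2(1-2\beta))$ as $\beta\uparrow1/2$.
\end{description}

Result (iii) contradicts the third comparison of Koole, Nuyens, and Righter (Theorem 3.9 of the arXiv version, whose numbering we follow). Its proof takes $a/(ce^{\lambda s}+d)$ to be convex in $s\ge0$, but for $a,c>0$ this is so only when $d\le c$. Their other two comparisons and their recursions are not affected, and we use their decomposition of the busy period throughout. By (i), the third comparison becomes true if the service time is resampled on the toss of a fair coin, and no smaller resampling probability will do.

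Asmussen and Glynn (2017) studied stability and sojourn times in preempt-repeat LCFS queues by means of branching processes, and Ramakrishna, Peng, and Scully (2026) developed a branching approach to general preemption overhead. For the completion time of an interrupted job, see Gaver (1962), and for mixtures of resume and repeat, Kulkarni, Nicola, and Trivedi (1987) and Bobbio and Trivedi (1990). The attained service in our model is a growth-collapse process. Hitting times of such processes were studied by L\"opker and Stadje (2011), and our equation (\ref{ode}) is of the standard type for them. The main new step in (i) is a sharp condition under which the reciprocal of its solution is convex. Inoue, Masuyama, Takine, and Tanaka (2019) found that variability is also beneficial for the age of information under preemptive LCFS. We know of no earlier threshold of the kind in (i) or (ii), and of no earlier correction of the third comparison.

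Section 2 contains the orders and the model. In Section 3 we characterize the distribution of $M$ and then prove (i)--(iv) in turn. Section 4 gives a numerical example.

\section{Preliminaries}

Service times are strictly positive and have finite means. Increasing and decreasing are meant in the weak sense. A prime always refers to the second queue, and we write derivatives with dots or as $\phi^{(j)}$. For background on the following orders, see Shaked and Shanthikumar (2007).

\begin{definition}
We write $Y\le_{st}Z$, $Y\le_{cx}Z$, or $Y\le_{icv}Z$ if $E\phi(Y)\le E\phi(Z)$ for all $\phi$ that are, respectively, increasing, convex, or increasing and concave. We write $Y\le_{LT}Z$ if $Ee^{-\theta Y}\ge Ee^{-\theta Z}$ for all $\theta>0$.
\end{definition}

\begin{definition}
Let $k\ge2$. We say that $Z$ dominates $Y$ in degree $k$, $Y\le_kZ$, if $E\phi(Y)\le E\phi(Z)$ for all $\phi\in C^k[0,\infty)$ with $(-1)^{j+1}\phi^{(j)}\ge0$ for $j=1,\ldots,k$.
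\end{definition}

It is immediate that
\[
S'\ge_{cx}S\ \Rightarrow\ S'\le_{icv}S\ \Rightarrow\ S'\le_kS\ \Rightarrow\ S'\le_{k+1}S\ \Rightarrow\ S'\le_{LT}S .
\]

Batches arrive according to a Poisson process with rate $\lambda$. The generic batch size $X\ge1$ has finite mean $\mu$, and the customers in a batch are ordered arbitrarily. The server works at unit rate on the most recent customer, who leaves when its attained service reaches its service time. At each preemption, independently of everything else, one of two things happens. With probability $\beta$ the customer draws a new service time and its attained service returns to 0. With probability $1-\beta$ it keeps its service time and its attained service drops from $x$ to $R(x)=x-L(x)$. Here $L$ is a fresh copy of a jointly measurable random function that satisfies
\[
0\le L(x)\le x,\qquad L(x+t)\le L(x)+L(t),\qquad x,t\ge0 .
\]

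Subadditivity gives $L(x)\le xL(t)/t+t$ for all $x,t>0$. Letting $t\downarrow0$, we see that $V=\lim_{t\downarrow0}L(t)/t$ exists and equals $\sup_{x>0}L(x)/x\in[0,1]$. Thus $\gamma=(1-\beta)EV$, and
\begin{equation}\label{R}
R(t)-R(s)\ge(1-V)(t-s),\qquad 0\le s<t .
\end{equation}

Preempt-resume has $\beta=0$ and $L=0$, so $\gamma=0$. Preempt-repeat with resampling probability $\beta$ has $L(x)=x$, so $\gamma=1-\beta$; the two classical versions are $\beta=1$ and $\beta=0$. Further examples are the loss of a random fraction of the work, $L(x)=Vx$, a bounded setback, $L(x)=\min\{x,d\}$, and a return to the last of a sequence of equally spaced checkpoints, $L(x)=x-d\lfloor x/d\rfloor$.

Let $N$ be the total number of preemptions of a customer, let $G(z)=Ez^N$, and let $m=EN>0$. The customers in a busy period form a Galton--Watson forest with mean offspring $\mu m$. We call the queue stable if $\mu m<1$. Since $m$ is $\lambda$ times the mean total time in service, this is the usual condition.

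\begin{definition}
An order $\preceq$ is sufficient for the discipline $(\beta,L)$ if $S'\preceq S$ implies $M'\le_{st}M$, for all $\lambda$ and $X$, whenever both queues are stable.
\end{definition}

Replacing $S$ by $\lambda S$ and $L(x)$ by $\lambda L(x/\lambda)$ preserves the orders, the assumptions on $L$, and $\gamma$. From now on we therefore take $\lambda=1$.

\section{Preemptive LCFS disciplines with loss of work}

\subsection{The distribution of the maximum}

Let $N(s)$ be the number of preemptions of a customer with service time $s$ who never resamples, so that a loss $L$ is applied at every preemption. Each attempt succeeds with probability at least $e^{-s}$, so
\begin{equation}\label{geom}
P(N(s)\ge j)\le(1-e^{-s})^j .
\end{equation}
Since each newly drawn service time is completed at the first attempt with probability $Ee^{-S}>0$, it follows that $N$ is also finite. For $0\le y\le1$ let
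\[
f_y(s)=Ey^{N(s)},\qquad g_y(s)=\sum_{j\ge1}y^{j-1}P(N(s)\ge j),\qquad g=g_{1-\beta}.
\]
Then $f_y=1-(1-y)g_y$ and $g_y(s)\le e^s-1$. Write $P(b)=P(M\le b)$ and $q(b)=P(M>b)$, so that $P(0)=0$. The first formula below is the decomposition in Theorem 3.1 and Corollary 3.2 of Koole, Nuyens, and Righter (2005), written for a general $N$.

\begin{theorem}\label{char}
For $b\ge1$,
\begin{equation}\label{rec}
P(b)=\sum_{k=1}^bP(X=k)\prod_{i=1}^kG(P(b-i)).
\end{equation}
For $0\le z<1$ and $y=(1-\beta)z$,
\begin{equation}\label{G}
\frac{1-G(z)}{G(z)}=\frac{1-z}{1-y}\left(\frac1{Ef_y(S)}-1\right)=(1-z)\frac{Eg_y(S)}{Ef_y(S)} .
\end{equation}
\end{theorem}

\begin{proof}
Suppose the first batch has size $k$. Its customers are served with $i=k,k-1,\ldots,1$ customers present, and their numbers of preemptions are independent copies of $N$. A preemption with $i$ customers present starts an independent copy of the busy period on top of these $i$ customers. Thus $M\le b$ if and only if $k\le b$ and each such copy has maximum at most $b-i$. This gives (\ref{rec}).

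Now mark each preemption independently with probability $1-z$, so that $G(z)$ is the probability that a customer leaves without a mark. Call a preemption neutral if it is unmarked and causes no resampling, which has probability $y$. The customer leaves after only neutral preemptions with probability $a=Ef_y(S)$. Otherwise, its first non-neutral preemption is an unmarked resampling with probability $\beta z/(1-y)$, and it then starts afresh. Hence
\[
G(z)=a+(1-a)\frac{\beta z}{1-y}G(z).
\]
Since $1-y-\beta z=1-z$, this is (\ref{G}).
\end{proof}

Dividing (\ref{G}) by $1-z$ and letting $z\uparrow1$, we obtain
\begin{equation}\label{m}
\frac1m=\frac1{Eg(S)}-\beta .
\end{equation}
So the queue is stable if and only if $Eg(S)<1/(\mu+\beta)$.

\begin{corollary}\label{compare}
Suppose that both queues are stable.
\begin{description}
\item[(a)] If $Ef_y(S')\ge Ef_y(S)$ for all $y=(1-\beta)z$ with $0\le z<1$, then $M'\le_{st}M$.
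\item[(b)] If $X$ is bounded and $Eg(S')>Eg(S)$, then
\begin{equation}\label{reverse}
\lim_{b\to\infty}\left(\frac{P(M'>b)}{P(M>b)}\right)^{1/b}>1 .
\end{equation}
\end{description}
\end{corollary}

\begin{proof}
In case (a), (\ref{G}) gives $G'\ge G$ on $[0,1]$. Since $G$ is increasing, (\ref{rec}) and induction on $b$ give $P'(b)\ge P(b)$.

For (b), let $X\le n$. We have $q(b)>0$ for all $b$, and $q(b)\to0$ by stability. Since $1-G(1-q)\sim mq$ as $q\downarrow0$, (\ref{rec}) gives
\[
q(b)=(m+o(1))\sum_{i=1}^nP(X\ge i)\,q(b-i),\qquad b\to\infty .
\]
Let $\eta>0$ solve $m\sum_iP(X\ge i)\eta^{-i}=1$. If $0<\eta_1<\eta<\eta_2$, then induction, started at a large value of $b$, gives $C_1\eta_1^b\le q(b)\le C_2\eta_2^b$ for some positive constants $C_1,C_2$. Hence $q(b)^{1/b}\to\eta$. Finally, $\eta$ is strictly increasing in $m$, and $m'>m$ by (\ref{m}).
\end{proof}

To construct examples we use the differences
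\[
\Delta_k\phi(a,\delta)=\sum_{j=0}^k(-1)^j\binom kj\phi(a+j\delta),\qquad a,\delta>0 .
\]
For $\phi\in C^k$ this equals $(-\delta)^k\phi^{(k)}(x)$ for some $x\in[a,a+k\delta]$. Pairs of distributions like those in the next proof are standard in the theory of higher-degree risk; compare Eeckhoudt and Schlesinger (2006).

\begin{corollary}\label{examples}
Let $X$ be bounded, and suppose that $\Delta_kg(a,\delta)>0$ for some $k\ge2$ and $a,\delta>0$. Then there are $S'\le_kS$, each taking finitely many values, such that both queues are stable and (\ref{reverse}) holds. If $k=2$, we may take $S'\ge_{cx}S$.
\end{corollary}

\begin{proof}
Let $J$ and $J'$ be binomial$(k,1/2)$ variables conditioned to be odd and even, respectively. With probability $p$ let $S=a+\delta J$ and $S'=a+\delta J'$, and otherwise let $S=S'=p$. Both queues are stable for small $p>0$. For every $\phi$,
\[
E\phi(S')-E\phi(S)=p\,2^{1-k}\Delta_k\phi(a,\delta).
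\]
This gives the stated orderings and $Eg(S')>Eg(S)$. Now apply Corollary \ref{compare}(b).
\end{proof}

\subsection{LCFS with general loss of work}

We first look at short service times. We have $P(N(s)\ge1)=1-e^{-s}$ and, since $EL(x)=xEV+o(x)$,
\[
P(N(s)\ge2)=\int_0^se^{-x}E\left[1-e^{-(s-x+L(x))}\right]dx=\tfrac12(1+EV)s^2+o(s^2).
\]
By (\ref{geom}), the remaining terms in $g$ contribute $O(s^3)$. Therefore
\begin{equation}\label{expansion}
g(s)=s+\tfrac12(\gamma-\beta)s^2+o(s^2),\qquad s\downarrow0 .
\end{equation}
Thus variability makes a first preemption less likely and a second preemption of the same service more likely, and for short service times the two effects balance when $\gamma=\beta$. We will show that this local balance settles the comparison for all service times and all buffer sizes.

Fix $0\le y<1$, and write $f=f_y$ and $w=1/f$. Note that $f(s)\ge e^{-s}$. The attained service has no upward jumps, so on its way from 0 to $s$ it visits every $x\le s$. By the strong Markov property, the number of preemptions on the way from $x$ to $s$ has generating function $f(s)/f(x)$ at $y$. In particular, $f$ is decreasing. Conditioning on the first preemption gives
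\[
f(s)=e^{-s}+yf(s)\int_0^se^{-x}H(x)\,dx,\qquad\mbox{where }H(x)=Ew(R(x)).
\]
That is, $e^{-s}w(s)=1-y\int_0^se^{-x}H(x)\,dx$. The function $H$ is increasing by (\ref{R}), and $1\le H\le w$. Hence $w$ is locally Lipschitz, and
\begin{equation}\label{ode}
\dot w=w-yH\quad\mbox{almost everywhere},\qquad w(0)=1 .
\end{equation}

\begin{lemma}\label{convex}
If $0\le y<1$ and $y(1+EV)\le1$, then $f_y$ is convex on $[0,\infty)$.
\end{lemma}

\begin{proof}
Define $D=f-yf^2H$ at every point of $[0,\infty)$. Then $0\le D\le1$, and by (\ref{ode}) we have $\dot f=-D$ and $\dot w=Dw^2$ almost everywhere. It is enough to show that $D$ is decreasing, that is, that $D=D_*$, where $D_*(t)=\inf_{0\le x\le t}D(x)$.

Since $f$ is decreasing, $H$ is increasing, and $fH\le1$, we have for $s<t$ that
\[
D(t)-D(s)\le yH(s)\left(f(s)^2-f(t)^2\right)\le2(t-s).
\]
So $2x-D(x)$ is increasing. By Lebesgue's theorem on monotone functions, $D$ is differentiable almost everywhere and
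\begin{equation}\label{leb}
D(t)-D(s)\le\int_s^t\dot D(x)\,dx .
\end{equation}

Next, by (\ref{R}) and because $R(t)\le t$,
\[
w(R(t))-w(R(s))=\int_{R(s)}^{R(t)}D(x)w(x)^2dx\ge D_*(t)\,w(R(s))^2(1-V)(t-s).
\]
Take expectations, divide by $t-s$, and let $t\downarrow s$. As $H$ and $D_*$ are monotone, we obtain for almost every $s$ that
\[
f(s)^2\dot H(s)\ge D_*(s)E[(1-V)\xi^2],\qquad\mbox{where }\xi=f(s)w(R(s))\in(0,1].
\]
Since $fH=E\xi$, it follows that almost everywhere
\begin{align*}
\dot D&=-D+2yDfH-yf^2\dot H\\
&\le D\left(-1+yE[2\xi-(1-V)\xi^2]\right)+y(D-D_*)E[(1-V)\xi^2].
\end{align*}
The expression $2\xi-(1-V)\xi^2$ is increasing in $\xi\in[0,1]$, so it is at most $1+V$. By hypothesis the first term on the right is then nonpositive, and so $\dot D\le D-D_*$. Substituting in (\ref{leb}) and taking the supremum over $s\le t$, we find
\[
0\le D(t)-D_*(t)\le\int_0^t\left(D(x)-D_*(x)\right)dx .
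\]
Gronwall's inequality now gives $D=D_*$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
If $\gamma\le\beta$, then $\le_{icv}$ is sufficient; in particular, $S'\ge_{cx}S$ implies $M'\le_{st}M$. If $\gamma>\beta$, then for every bounded $X$ there are $S'\ge_{cx}S$ such that both queues are stable and (\ref{reverse}) holds.
\end{theorem}

\begin{proof}
Let $\gamma\le\beta$. For $y=(1-\beta)z$ with $0\le z<1$ we have $y(1+EV)\le1-\beta+\gamma\le1$. By Lemma \ref{convex}, $-f_y$ is increasing and concave, so Corollary \ref{compare}(a) applies.

Let $\gamma>\beta$. By (\ref{expansion}), $\Delta_2g(\delta,\delta)=(\gamma-\beta)\delta^2+o(\delta^2)$, which is positive for small $\delta$. So Corollary \ref{examples} applies.
\end{proof}

The Laplace-transform comparison, in contrast, does not survive any loss of work without resampling.

\begin{theorem}\label{LT}
The order $\le_{LT}$ is sufficient if and only if $\gamma=0$.
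\end{theorem}

\begin{proof}
If $\gamma=0$, then either $\beta=1$, so that only $y=0$ occurs in Corollary \ref{compare}(a), or $L=0$ almost surely. In both cases $f_y(s)=e^{-(1-y)s}$ for the relevant $y$, and that corollary applies.

Now let $\gamma>0$. By Theorem \ref{main} we may assume that $\beta>0$. Suppose that $\le_{LT}$ is sufficient. By Corollary \ref{examples}, $\Delta_kg(a,\delta)\le0$ for all $k\ge2$ and $a,\delta>0$. The function $f=f_{1-\beta}=1-\beta g$ is positive and decreasing, so $\Delta_kf(a,\delta)\ge0$ for all $k\ge0$. By Hausdorff's theorem (Feller, 1971, Section VII.3), $f(\delta),f(2\delta),\ldots$ is then the moment sequence of a finite measure on $[0,1]$. The Cauchy--Schwarz inequality gives $f(2\delta)^2\le f(\delta)f(3\delta)$. However, by (\ref{expansion}),
\[
\log f(s)=-\beta s-\tfrac12\beta\gamma s^2+o(s^2),
\]
so $f(2\delta)^2>f(\delta)f(3\delta)$ for small $\delta$. This is a contradiction.
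\end{proof}

\subsection{Mixtures of LCFS preempt-resume and preempt-repeat}

Suppose now that a preempted customer repeats its service with resampling with probability $\beta$, repeats it without resampling with probability $\gamma$, and otherwise resumes it. This is the case $L(x)=Vx$ with $V\in\{0,1\}$. For these disciplines we can find the threshold for every degree of stochastic dominance.

The Eulerian polynomials $A_1(x)=1$, $A_2(x)=1+x$, $A_3(x)=1+4x+x^2,\ldots$ are determined by
\[
F_k(v):=\left(v\frac d{dv}\right)^k\frac v{1+v}=\frac{vA_k(-v)}{(1+v)^{k+1}} .
\]
By a classical theorem of Frobenius, $A_k$ has degree $k-1$ and its zeros are negative and simple; see Comtet (1974). For $k\ge2$ let $-r_k$ be its largest zero. Thus $r_2=1$, $r_3=2-\sqrt3$, and $r_4=5-2\sqrt6$. Since $A_k(0)=1$, the function $F_k$ is positive on $(0,r_k)$ and changes sign at $r_k$. By Rolle's theorem, $r_{k+1}<r_k$.

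\begin{theorem}\label{euler}
For these mixtures and $k\ge2$, the order $\le_k$ is sufficient if and only if $\gamma\le r_k\beta$.
\end{theorem}

\begin{proof}
Theorem \ref{LT} covers the case $\gamma=0$, and Theorem \ref{main} covers the case $\gamma>\beta=0$. So let $\beta,\gamma>0$, and put $p=P(V=1)$. Then $H=p+(1-p)w$, and the solution of (\ref{ode}) gives
\begin{equation}\label{logistic}
f_y(s)=\frac{1+c}{c+e^{\theta s}},\qquad c=\frac{yp}{1-y},\quad\theta=1-y+yp .
\end{equation}
For $y=0$ this is $e^{-s}$. For $y>0$ we have
\[
(-1)^jf_y^{(j)}(s)=\frac{1+c}c\,\theta^jF_j(ce^{-\theta s}),\qquad j\ge1 .
\]
As $y$ increases to $1-\beta$, $c$ increases to $\gamma/\beta$. If $\gamma/\beta\le r_k$, the right-hand side is therefore nonnegative for all $j\le k$, $s\ge0$, and $y\le1-\beta$, and Corollary \ref{compare}(a) applies.

If $\gamma/\beta>r_k$, take $y=1-\beta$ and choose $a>0$ so that $ce^{-\theta a}$ is slightly larger than $r_k$. Since $g=(1-f_y)/\beta$, we get $(-1)^kg^{(k)}(a)>0$. Hence $\Delta_kg(a,\delta)>0$ for small $\delta$, and Corollary \ref{examples} applies.
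\end{proof}

\subsection{LCFS preempt-repeat without resampling}

For $L(x)=x$, equation (\ref{ode}) has $H=1$, so
\begin{equation}\label{repeat}
f_y(s)=\frac1{y+(1-y)e^s},\qquad g_y(s)=\frac{e^s-1}{y+(1-y)e^s}.
\end{equation}
In this subsection $\beta=0$. Then $G(z)=Ef_z(S)$ and $m=Eg(S)=Ee^S-1$.

\begin{theorem}\label{never}
Under preempt-repeat without resampling, let $X$ be bounded, and let $S'\ge_{cx}S$ have different distributions. If both queues are stable, then (\ref{reverse}) holds.
\end{theorem}

\begin{proof}
Since $e^s=1+s+\int_0^\infty e^x(s-x)^+dx$ and $ES'=ES$,
\[
Eg(S')-Eg(S)=\int_0^\infty e^x\left[E(S'-x)^+-E(S-x)^+\right]dx .
\]
The integrand is continuous, nonnegative, and not identically zero. Now apply Corollary \ref{compare}(b).
\end{proof}

One might still expect variability to help up to some buffer size and to hurt beyond it. The next theorem shows that there is no such rule.

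\begin{theorem}\label{patterns}
Consider preempt-repeat without resampling with $X\equiv1$. A set $B$ of positive integers is of the form
\[
B=\{b\ge1:P(M'>b)\le P(M>b)\},
\]
for some $S'\ge_{cx}S$ with different distributions and stable queues, if and only if $B$ is finite and $1\in B$.
\end{theorem}

\begin{proof}
Such a set is finite by Theorem \ref{never}, and it contains 1 because $P(M>1)=1-Ee^{-S}$.

Conversely, let $B$ be finite with $1\in B$, and let $n=\max B$. For $j=1,\ldots,n$ put $a_j=2$ if $j+1\in B$, and $a_j=1/2$ otherwise. Let $\varepsilon>0$ be small and let $\delta=\varepsilon^{n+2}$. Let $S$ take each of the $n$ values $\log(a_j\varepsilon^{-j})$ with probability $\delta$, and the value $\varepsilon$ otherwise. We obtain $S'$ by adding $\log2$ or $-\log2$, with equal probabilities, whenever $S\ne\varepsilon$. Then $S'\ge_{cx}S$. As $\varepsilon\downarrow0$, both $m$ and $m'$ are $\varepsilon+O(\varepsilon^2)$, so both queues are stable.

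By (\ref{rec}) and (\ref{repeat}), $q(0)=1$ and $q(i+1)=h(q(i))$, where
\[
h(q)=1-G(1-q)=1-E\frac1{1-q+qe^S}.
\]
The function $h$ is increasing, with Lipschitz constant $m$, and
\[
(1-n\delta)(1-e^{-\varepsilon})q\le h(q)\le mq .
\]
The same holds for $h'$ and $m'$. Hence $q'(i)\sim\varepsilon^i$ for $i\le n+1$. For $q<1$ we have
\begin{equation}\label{hdiff}
h'(q)-h(q)=\frac\delta{1-q}\sum_{j=1}^n\psi\left(\frac{qa_j\varepsilon^{-j}}{1-q}\right),
\end{equation}
where
\[
\psi(t)=\frac1{1+t}-\frac12\left(\frac1{1+2t}+\frac1{1+t/2}\right)=\frac{t(1-t)}{2(1+t)(2+t)(1+2t)} .
\]
Note that $\psi(t)$ has the sign of $1-t$, and tends to 0 as $t\to0$ and as $t\to\infty$. So at $q=q'(i)$, with $1\le i\le n$, the right-hand side of (\ref{hdiff}) is $\delta(\psi(a_i)+o(1))$.

Put $d_i=q'(i)-q(i)$. Then $d_1=-\frac14\delta\sum_j\varepsilon^j/a_j$, which is negative and $o(\delta)$, and
\begin{equation}\label{d}
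d_{i+1}=\left[h'(q'(i))-h(q'(i))\right]+\left[h(q'(i))-h(q(i))\right].
\end{equation}
The second bracket is at most $m|d_i|$ in absolute value. By induction,
\[
d_{i+1}=\delta(\psi(a_i)+o(1)),\qquad i=1,\ldots,n .
\]
Thus, for small $\varepsilon$ and $b\le n+1$, we have $d_b<0$ if $b\in B$ and $d_b>0$ if $b\notin B$. In particular, $d_{n+1}>0$.

For all $i\ge n+1$ we have $q'(i)\le q'(n+1)=O(\varepsilon^{n+1})$. For small $\varepsilon$, every argument of $\psi$ in (\ref{hdiff}) at $q=q'(i)$ then lies in $(0,1)$, so the first bracket in (\ref{d}) is positive. The second is nonnegative when $d_i>0$. By induction, $d_b>0$ for all $b>n$.
\end{proof}

\noindent\textbf{Remark } A valid comparison for this discipline is obtained by ordering $e^{\lambda S}$ in place of $S$. By (\ref{repeat}), $f_y(s)=\int_0^\infty e^{-\theta y}\exp(-\theta(1-y)e^s)\,d\theta$. So by Corollary \ref{compare}(a), $e^{\lambda S'}\le_{LT}e^{\lambda S}$ implies $M'\le_{st}M$.

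\subsection{LCFS preempt-repeat with random resampling}

Finally, let $L(x)=x$, $X\equiv1$, and $0<\beta<1/2$, so that $\gamma=1-\beta$. Let $b^*(\beta)$ be the smallest $b$ for which there are $S'\ge_{cx}S$, with both queues stable, such that $P(M'>b)>P(M>b)$. It is finite by Theorem \ref{main}. The following theorem shows how much of the comparison survives just below the threshold.

\begin{theorem}\label{window}
For preempt-repeat with $X\equiv1$ and $0<\beta<1/2$,
\[
b^*(\beta)>\frac{2\beta^4}{(1-\beta)^2(1-2\beta)},\qquad\mbox{and}\qquad\lim_{\beta\uparrow1/2}(1-2\beta)\,b^*(\beta)=\frac12 .
\]
\end{theorem}

\begin{proof}
Put $\varepsilon=1-2\beta$, $u_j=1/q(j)$, and $t_j=\beta+\gamma/u_j$. For $\beta\le t\le1$ let
\[
\chi(t,s)=g_{1-t}(s)=\frac{e^s-1}{1-t+te^s},\qquad\varphi(t)=\frac1{E\chi(t,S)},
\]
and write $\varphi_j=\varphi(t_j)$. By (\ref{rec}) and (\ref{G}),
\begin{equation}\label{u}
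u_0=1,\qquad u_{j+1}=\Phi(u_j),\qquad\Phi(u)=\beta+u\left(\varphi(\beta+\gamma/u)-\beta\right).
\end{equation}
Since $\dot\varphi=E\chi^2/(E\chi)^2$ and $\chi\le1/t$, we have $0\le\dot\varphi\le\varphi/t$. By stability, $\varphi\ge\varphi(\beta)>1+\beta$, so $\varphi\le(1+\beta)(\varphi-\beta)$. Now $\dot\Phi(u_j)=\varphi_j-\beta-(\gamma/u_j)\dot\varphi(t_j)$. This is at least $\beta(\varphi_j/t_j-1)>0$, and it also satisfies
\begin{equation}\label{Phidot}
\dot\Phi(u_j)\ge(\varphi_j-\beta)\left(1-\frac{1-\beta^2}{\beta u_j}\right).
\end{equation}

Let $S'\ge_{cx}S$, with both queues stable. For $0\le\tau\le1$, let $S_\tau$ be distributed as $S'$ with probability $\tau$ and as $S$ otherwise. Then $S_\tau\ge_{cx}S$, and the queue with service time $S_\tau$ is stable. Compute the quantities above for $S_\tau$, and fix $b$. Differentiating (\ref{u}) gives
\begin{equation}\label{deriv}
\frac{du_b}{d\tau}=EK(S)-EK(S'),
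\end{equation}
where
\[
K(s)=\sum_{j=0}^{b-1}\omega_j\chi(t_j,s),\qquad\omega_j=u_j\varphi_j^2\prod_{i=j+1}^{b-1}\dot\Phi(u_i)>0 .
\]
The second derivative of $K$ is
\begin{equation}\label{K}
\ddot K(s)=e^s\sum_{j=0}^{b-1}\omega_j\frac{1-t_j-t_je^s}{(1-t_j+t_je^s)^3}.
\end{equation}

\emph{Lower bound.} For $1\le j<b$ we have $u_{j-1}=(u_j-\beta)/(\varphi_{j-1}-\beta)$ and $\varphi_{j-1}\ge\varphi_j>2\beta$. The function $x^2/(x-\beta)$ is increasing for $x\ge2\beta$. Together with (\ref{Phidot}), this gives
\[
\frac{\omega_{j-1}}{\omega_j}=\frac{u_{j-1}\varphi_{j-1}^2\dot\Phi(u_j)}{u_j\varphi_j^2}\ge\left(1-\frac\beta{u_j}\right)\frac{\dot\Phi(u_j)}{\varphi_j-\beta}\ge1-\frac1{\beta u_j}.
\]
So $\omega_j-\omega_{j-1}\le\omega_j/(\beta u_j)$, and also $\omega_0\le\omega_0/(\beta u_0)$. Summing, we get $\omega_j\le W/\beta$ for all $j<b$, where $W=\sum_{i<b}\omega_i/u_i$.

If $e^s\ge\gamma/\beta$, every term in (\ref{K}) is nonpositive. If $1\le e^s\le\gamma/\beta$, the $j$th numerator is at most $1-2t_j=\varepsilon-2\gamma/u_j$, and the denominator lies between 1 and $(\gamma/\beta)^3$. In that case
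\[
e^{-s}\ddot K(s)\le\left(\frac{\varepsilon b}\beta-\frac{2\beta^3}{\gamma^2}\right)W .
\]
So if $b\le2\beta^4/(\gamma^2\varepsilon)$, then $K$ is concave for every $\tau$, and (\ref{deriv}) gives $P(M'>b)\le P(M>b)$. This proves the first assertion, and shows that $\liminf_{\beta\uparrow1/2}\varepsilon b^*(\beta)\ge1/2$.

\emph{Upper bound.} Fix $\kappa>1/2$. Let $C(\rho)=\sum_{j\ge0}\rho^j(1+1/(j+1))^2$. Since $(1-\rho)C(\rho)\to1$ as $\rho\uparrow1$, we can fix $\rho\in(0,1)$ with $(1-\rho)C(\rho)<2\kappa$. Take $b=\lceil\kappa/\varepsilon\rceil$ and $p=\beta\rho/(1+\beta\rho)$. Let $S$ be $1/\delta$ with probability $p$, and $2\delta$ otherwise. We obtain $S'$ by replacing the value $2\delta$ by $\delta$ or $3\delta$, with equal probabilities.

Take $\tau=0$, keep $\beta$ fixed, and let $\delta\downarrow0$. Then $\varphi(t)\to t/p$ and $\dot\varphi(t)\to1/p$, uniformly on $[\beta,1]$. Both $m$ and $m'$ tend to $\rho$, so the queues are stable for small $\delta$. Also $\Phi(u)\to u/\rho+1+\gamma/(\beta\rho)$ and $\dot\Phi(u)\to1/\rho$, locally uniformly. The limiting values of $u_j$ and $t_j$ therefore satisfy $u_j\ge j+1$, $\beta\le t_j\le\gamma(1+1/(j+1))$, and
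\[
\rho^ju_j=1+\left(\rho+\frac\gamma\beta\right)\frac{1-\rho^j}{1-\rho}\ge\frac{2(1-\rho^j)}{1-\rho}.
\]
By (\ref{K}), $p^2\rho^{b-1}\ddot K(s)$ converges, uniformly for $s\in[\delta,3\delta]$, to
\[
\sum_{j=0}^{b-1}\rho^jt_j^2(\varepsilon u_j-2\gamma)\ \ge\ \frac{2\beta^2\varepsilon}{1-\rho}\left(b-\frac1{1-\rho}\right)-2\gamma^3C(\rho).
\]
As $\beta\uparrow1/2$, the right-hand side tends to $\kappa/(2(1-\rho))-C(\rho)/4>0$. So for every $\beta$ close enough to $1/2$ we can choose $\delta$ such that $K$ is strictly convex on $[\delta,3\delta]$. Then (\ref{deriv}) is negative at $\tau=0$, and for small $\tau>0$ the pair $S_\tau\ge_{cx}S$ shows that $b^*(\beta)\le\lceil\kappa/\varepsilon\rceil$. Since $\kappa>1/2$ was arbitrary, the limit follows.
\end{proof}

\section{Numerical Illustrations}

Take preempt-repeat service with $\lambda=1$ and $X\equiv1$. Let $S\equiv\log(3/2)$, and let $S'$ be $\log(9/8)$ or $\log2$ with equal probabilities. The means are equal, so $S'\ge_{cx}S$. Resampling has no effect on $S$, and $P(M>b)=1/(2^{b+1}-1)$. Without resampling, $m=1/2$ and $m'=9/16$, so both queues are stable, and
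\[
q'(0)=1,\qquad q'(b+1)=\frac12\left(\frac{q'(b)}{8+q'(b)}+\frac{q'(b)}{1+q'(b)}\right).
\]
Table \ref{tab} shows these values, together with those for $\beta=1/2$, for which the recursion (\ref{u}) is also valid. Without resampling the comparison already fails at $b=3$, and the ratio of the tails grows at the exponential rate $9/8$. With $\beta=1/2$ it holds for all $b$, by Theorem \ref{main}.

\begin{table}[h]
\begin{center}
\begin{tabular}{l|cccccc}
$b$&1&2&3&4&5&6\\\hline
$P(M>b)$&0.3333&0.1429&0.0667&0.0323&0.0159&0.0079\\
$P(M'>b)$, $\beta=0$&0.3056&0.1354&0.0680&0.0360&0.0196&0.0108\\
$P(M'>b)$, $\beta=1/2$&0.3056&0.1258&0.0570&0.0269&0.0129&0.0062
\end{tabular}
\end{center}
\caption{Overflow probabilities under preempt-repeat for deterministic and two-point service times with the same mean.}\label{tab}
\end{table}

\end{document}
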